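\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\hth}{\hat{\theta}_b}
\newcommand{\hb}{\hat{\beta}_b}
\newcommand{\hs}{\hat{\sigma}_b}
\newcommand{\thR}{\hat{\theta}^{R\star}_{n,b}}
\newcommand{\bR}{\hat{\beta}^{R\star}_{n,b}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{A Short Consistency Proof for the Robust and Scalable One-Step Bootstrap of $\tau$-Estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Mozafari-Majd and Koivunen that the linearly corrected one-step bootstrap, run on a subset of a large data set, reproduces the limiting distribution of the $\tau$-estimator of regression. An exact identity shows that the linear correction turns a reweighted least-squares step into a Newton step, up to a matrix factor tending to the identity. The theorem then follows from the law of large numbers, Lindeberg's theorem and a first-order expansion. The correction matrix never has to be calculated. Two derivatives of the loss functions suffice in place of three, so Tukey's bisquare is covered, with only second moments of the predictors. We make explicit a domination condition of the kind that the original argument uses tacitly. It is automatic for the usual smooth losses, and a separate example shows that the statement is false if it is omitted.
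\end{abstract}

\section{Introduction}
\IEEEPARstart{L}{arge} data sets are often stored in pieces on many machines, and they are seldom free of outliers. The $\tau$-estimator of Yohai and Zamar \cite{YZ} suits such data because it combines a high breakdown point with high efficiency. Bootstrapping it is expensive, however, since each resample poses a new non-convex optimization problem.

Three lines of work reduce this cost. The first resamples from small subsets of the data, as in the bag of little bootstraps \cite{BLB}. The second is the fast and robust bootstrap of Salibi\'an-Barrera and Zamar \cite{SZ}, which takes one fixed-point step per resample and corrects it linearly. It was extended to multivariate estimators in \cite{SVW} and to $\tau$-estimators in \cite{SVY}. Basiri, Ollila and Koivunen \cite{BOK} combined these two ideas and proved consistency under Donsker and Hadamard differentiability assumptions. The third line resamples the estimating function and multiplies it by an inverse Jacobian. It includes the methods of Hu and Kalbfleisch \cite{HK}, Kline and Santos \cite{KS}, and Camponovo, Scaillet and Trojani \cite{CST}. The last of these is an extension of the fast and robust bootstrap to general M-estimators; see \cite[Sec.~4.1]{PSVV}.

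Mozafari-Majd and Koivunen \cite{MK} proposed a two-stage method that selects variables and then applies a corrected one-step bootstrap, called RSOB-$\tau$, to each subset. Their main result \cite[Theorem~2]{MK} is the consistency of this bootstrap. Its proof follows the pattern of \cite{SZ}. It imports root-$n$ consistency, expands the fixed-point map to second order, bounds the Hessian, calculates the correction matrix block by block, and applies the bootstrap theory of smooth functions of means \cite{BF}.

This paper reproves that theorem by reducing the second kind of bootstrap to the third. Its contributions are the following.
\begin{itemize}
\item The exact identity (\ref{eq:newton}) removes the fixed-point map from the problem. Neither the weight matrix nor its inverse is differentiated.
\item One first-order argument gives both the sampling limit and the bootstrap limit. It assumes no rate of convergence and uses no earlier theorem on $\tau$-estimators, empirical processes or the bootstrap.
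\item The hypotheses are clarified. Third derivatives can be dropped, but some control of the tails is indispensable.
\end{itemize}
The ingredients are classical. The kinship between reweighted least squares and Newton's method is long known \cite{HW}, the Newton form of a replicate is that of \cite{HK,KS,CST}, and the linearization of estimating equations is textbook material \cite[Ch.~5]{vdV}. What we add is their use to shorten the proof for the unmodified RSOB-$\tau$ replicate.

Section II fixes the model, and Section III recalls the procedure. Section IV states the results, and Section V concludes. Appendix A contains the whole proof of the main theorem. Appendices B and C concern only its hypotheses.

\section{Overview}

\subsection{Data Model}
The data are $n$ i.i.d.\ observations from a sparse linear model with a fixed number of predictors. Let $\cS$ be the support of the coefficient vector and let $x\in\R^k$ collect the predictors in $\cS$, so that
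\begin{equation}
y=x^T\beta_0+v .
\end{equation}
A subset of $b\le n$ observations is chosen without replacement, independently of their values. It is therefore an i.i.d.\ sample.

\subsection{Assumptions}
As in \cite{MK}, we assume the following throughout.
\begin{itemize}
\item The error $v$ is independent of $x$. Its density is even, nonincreasing in $|v|$, and strictly decreasing in $|v|$ near $0$.
\item The matrix $\Gamma=\E[xx^T]$ is finite and nonsingular.
\item The losses $\rho_0,\rho_1$ are bounded $\rho$-functions \cite{MMYS}. That is, each is even, vanishes at $0$, is nondecreasing on $[0,\infty)$ with limit $1$, and is strictly increasing there while below $1$.
\end{itemize}
We take $\rho_0,\rho_1$ to be twice continuously differentiable and put $\psi_j=\rho_j'$. The function $\psi_j(u)/u$, given the value $\psi_j'(0)$ at $0$, is then continuous.

\subsection{Notation}
We write $Q[\varphi]$ for the mean of $\varphi(y,x)$ under a distribution $Q$. The population is $P$, the empirical distribution of the subset is $P_b$, and that of $n$ independent draws from $P_b$ is $P_\star$. As subscripts, $P_b$ and $P_\star$ are shortened to $b$ and $\star$. Limits are taken as $b,n\to\infty$, at any relative rate.

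Weak convergence is denoted by $\Rightarrow$. The symbol $\rightsquigarrow$ means that the conditional law given the data converges weakly, in probability. The symbols $o_P$ and $O_P$ refer to the joint law of the data and the resample. By Markov's inequality an $o_P(1)$ term is also conditionally negligible, so Slutsky's lemma applies to $\rightsquigarrow$.

\section{The Robust Inference Procedure}

\subsection{Stage I: Model Selection}
A vote among robust Lasso fits produces an estimated support $\hat{\cS}$. As in \cite[Theorem~2]{MK}, its consistency is a hypothesis, and nothing else about this stage is used. We describe the second stage for $\hat{\cS}=\cS$.

\subsection{Stage II: Robust Inference}
For $\theta=(\beta,\sigma)$ with $\sigma>0$, put $r=(y-x^T\beta)/\sigma$ and
\begin{equation}
w_Q=\frac{Q[2\rho_1(r)-r\psi_1(r)]}{Q[r\psi_0(r)]},\qquad
W_Q=\frac{w_Q\psi_0(r)+\psi_1(r)}{r}.
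\end{equation}
Fix $\delta\in(0,1)$. The M-scale $\sigma(\beta)$ solves $P_b[\rho_0(r)]=\delta$. The $\tau$-estimator $\hb$ minimizes $T(\beta)=\sigma(\beta)^2P_b[\rho_1(r)]$, where $r$ is evaluated at $(\beta,\sigma(\beta))$. Put $\hs=\sigma(\hb)$ and $\hth=(\hb,\hs)$, and define the estimating function
\begin{equation}\label{eq:g}
g_Q(\theta)=\begin{bmatrix} w_Q\,Q[\psi_0(r)x]+Q[\psi_1(r)x]\\ Q[\rho_0(r)]-\delta\end{bmatrix}.
\end{equation}
Where $P_b[r\psi_0(r)]\ne0$, implicit differentiation gives $\nabla\sigma=-P_b[\psi_0(r)x]/P_b[r\psi_0(r)]$, so $\nabla T$ is $-\sigma$ times the first block of $g_b$. The first-order condition is thus $g_b(\hth)=0$.

The procedure uses the reweighting map
\begin{equation}\label{eq:f}
f_Q(\theta)=\begin{bmatrix} Q[W_Qxx^T]^{-1}Q[W_Qxy]\\ \sigma\,Q[\rho_0(r)]/\delta\end{bmatrix}.
\end{equation}
(The weights in \cite{MK} carry a further factor $1/\sigma$, which cancels.) The RSOB-$\tau$ replicate is
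\begin{equation}\label{eq:rep}
\thR=\hth+\big[I-\nabla f_b(\hth)\big]^{-1}\big(f_\star(\hth)-\hth\big),
\end{equation}
and $\bR$ consists of its first $k$ entries.

\section{Consistency Properties}

\subsection{Asymptotic Properties of RSOB-$\tau$}
Let $\theta_0=(\beta_0,\sigma_0)$, with $\sigma_0>0$, be the limit of the estimator. Put
\[
e=v/\sigma_0,\qquad \bar w=w_P(\theta_0),\qquad \psi=\bar w\psi_0+\psi_1,\qquad \kappa=\E[\psi'(e)].
\]
The functions averaged in (\ref{eq:g}) and in the weight matrix are
\begin{equation}
\begin{split}
h_\theta&=\big(\psi_0(r)x,\ \psi_1(r)x,\ \rho_0(r),\ r\psi_0(r),\ 2\rho_1(r)-r\psi_1(r)\big),\\
a_\theta&=\big(\psi_0(r)xx^T/r,\ \psi_1(r)xx^T/r\big).
\end{split}
\end{equation}

\textbf{Theorem 1}: \textit{Suppose that $\mathbb{P}(\hat{\cS}=\cS)\to1$, that $\hth\to\theta_0$ in probability as the sample size grows, and that}
\begin{enumerate}
\item[1.] \textit{$\E[\psi(e)xx^T/e]$ is invertible;}
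\item[2.] \textit{$\E[e\psi_0(e)]\neq0$;}
\item[3.] \textit{$|h_\theta|^2+|\nabla_\theta h_\theta|+|a_\theta|\le F$ for all $\theta$ near $\theta_0$, where $F=F(y,x)$ is integrable.}
\end{enumerate}
\textit{Then $\sqrt b(\hb-\beta_0)$ has a limiting distribution if and only if $\kappa\ne0$. In that case, with $V=\sigma_0^2\kappa^{-2}\E[\psi(e)^2]\,\Gamma^{-1}$,}
\begin{equation}\label{eq:main}
\sqrt n(\bR-\hb)\rightsquigarrow\cN(0,V),\qquad
\sqrt b(\hb-\beta_0)\Rightarrow\cN(0,V),\qquad
\sqrt n(\hat\beta_n-\beta_0)\Rightarrow\cN(0,V).
\end{equation}

\textbf{\textit{Proof}}: See Appendix A.

\smallskip
Thus the bootstrap recovers the limiting distribution of the estimator whenever there is one. This is the conclusion of \cite[Theorem~2]{MK}, which presupposes that the limit exists. The selection hypothesis is printed there as $\mathbb{P}(\hat{\cS}=\cS)=o(1)$, a misprint for $1-o(1)$.

\subsection{Role of the Regularity Conditions}
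Conditions 1 and 2 are conditions 1.1 and 2 of \cite{MK}. Condition 3 takes the place of the remaining finiteness requirements, which \cite{MK} lists only at $\theta_0$ and only for some of the averages involved. The proof there applies the law of large numbers at estimated parameters to these averages, and also to others containing third derivatives, so it too depends on domination. For the usual losses there is nothing to check.

\smallskip
\textbf{Proposition 1}: \textit{(i) If $u^2\rho_0''(u)$ and $u^2\rho_1''(u)$ are bounded, then condition 3 holds. This covers all twice continuously differentiable losses that are constant outside a bounded interval. (ii) If condition 3 holds and $\bar w\ge0$, then $\kappa>0$. The customary requirement $2\rho_1(u)\ge u\psi_1(u)$ of \cite{YZ} ensures that $\bar w\ge0$.}

\textbf{\textit{Proof}}: See Appendix B.

\smallskip
Both parts apply to Tukey's bisquare. This is the loss used in \cite{MK}, although its discontinuous third derivative puts it outside the theorem stated there. The next result shows that a tail condition has to be understood in that theorem.

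\smallskip
\textbf{Proposition 2}: \textit{There is a model satisfying Section II, with infinitely differentiable losses and a consistent $\tau$-estimator, in which all the regularity conditions listed in \cite[Theorem~2]{MK} hold but its conclusion fails.}

\textbf{\textit{Proof}}: See Appendix C.

\section{Conclusion}
The RSOB-$\tau$ replicate is a Newton step for the resampled estimating equation, up to a ratio of two weight matrices with a common limit. The replicate and the estimator therefore solve asymptotically the same linear system, which proves consistency. As in \cite{MK}, the dimension is fixed, and the consistency of the selection stage and of the point estimator is assumed.

\appendices

\section{Proof of Theorem 1}
The event $\hat{\cS}=\cS$ is determined before resampling and has probability tending to one. On it the procedure agrees with the one run on $\cS$, so it suffices to study the latter. The limits found below show that the denominators and inverses we use exist with probability tending to one.

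\subsection{The Linear Correction}
Substituting $y=x^T\beta+\sigma r$ in (\ref{eq:f}) gives
\[
f_Q(\theta)-\theta=B_Q(\theta)^{-1}g_Q(\theta),\qquad
B_Q(\theta)=\sigma^{-1}\diag\big(Q[W_Qxx^T],\ \delta\big).
\]
Since $g_b(\hth)=0$ and $B_b$ is continuous, the derivative of $B_b^{-1}g_b$ at $\hth$ is $B_b(\hth)^{-1}\nabla g_b(\hth)$. Hence (\ref{eq:rep}) reads
\begin{equation}\label{eq:newton}
\nabla g_b(\hth)\,\big(\thR-\hth\big)=-B_b(\hth)B_\star(\hth)^{-1}\,g_\star(\hth).
\end{equation}

\subsection{Averages over the Subset}
Let $\varphi_\theta$ be any of $h_\theta$, $h_\theta h_\theta^T$, $\nabla h_\theta$, $a_\theta$. For $|\theta-\theta_0|\le\epsilon$,
\[
\big|P_b[\varphi_\theta]-P_b[\varphi_{\theta_0}]\big|\le P_b\Big[\sup_{|t-\theta_0|\le\epsilon}|\varphi_t-\varphi_{\theta_0}|\Big].
\]
The mean of the right side does not depend on $b$, and it tends to $0$ with $\epsilon$ by dominated convergence. Consistency and the law of large numbers therefore give
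\begin{equation}\label{eq:lln}
P_b[\varphi_\theta]=P[\varphi_{\theta_0}]+o_P(1)\quad\text{uniformly on the segment from $\theta_0$ to $\hth$.}
\end{equation}

We have $g_Q(\theta)=G(Q[h_\theta])$, where $G(t_1,\dots,t_5)=(t_1t_5/t_4+t_2,\ t_3-\delta)$. By condition 2, $G$ is smooth near $m=P[h_{\theta_0}]$. With $D=\nabla G(m)$,
\begin{equation}\label{eq:delta}
G(t)-G(t')=(D+o(1))(t-t')\qquad\text{as } t,t'\to m .
\end{equation}
Passing to the limit in $g_b(\hth)=0$ gives $G(m)=0$. The central limit theorem and (\ref{eq:delta}) now yield
\[
\sqrt b\,g_b(\theta_0)\Rightarrow\xi\sim\cN(0,D\Sigma D^T),\qquad \Sigma=\Cov(h_{\theta_0}).
\]
By (\ref{eq:lln}), $\nabla g_b=J+o_P(1)$ uniformly on the segment, where $J=D\,P[\nabla h_{\theta_0}]$. Integrating along the segment, we obtain
\begin{equation}\label{eq:sample}
(J+o_P(1))\,\sqrt b\,(\hth-\theta_0)=-\sqrt b\,g_b(\theta_0)\Rightarrow-\xi .
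\end{equation}

\subsection{Averages over the Resample}
We use Lindeberg's theorem \cite[Prop.~2.27]{vdV}: if $Y_{n1},\dots,Y_{nn}$ are independent, $\sum_i\Cov(Y_{ni})\to\Sigma$, and $\sum_i\E[|Y_{ni}|^2\mathbf 1\{|Y_{ni}|>\epsilon\}]\to0$ for every $\epsilon>0$, then $\sum_i(Y_{ni}-\E Y_{ni})\Rightarrow\cN(0,\Sigma)$.

Put $\eta=P_b[F\mathbf 1\{F>n^{1/4}\}]$. Its mean tends to $0$, so $\eta=o_P(1)$. Given the data, let $Y_{ni}$ be $h_{\hth}/\sqrt n$ evaluated at the $i$th draw. The sum of the covariances is $\Sigma+o_P(1)$ by (\ref{eq:lln}), and the Lindeberg sum is at most $\eta$ once $\epsilon^2n\ge n^{1/4}$. Applying the theorem along almost surely convergent subsequences gives
\[
\sqrt n\big(P_\star[h_{\hth}]-P_b[h_{\hth}]\big)\rightsquigarrow\cN(0,\Sigma).
\]
Since $g_b(\hth)=0$, it follows from (\ref{eq:delta}) that $\sqrt n\,g_\star(\hth)\rightsquigarrow\xi$.

For an entry $\varphi$ of $a_{\hth}$, split according to whether $F\le n^{1/4}$ and bound the first part by its standard deviation. This gives
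\[
\E\big[\,|P_\star[\varphi]-P_b[\varphi]|\ \big|\ \text{data}\big]\le n^{-1/4}+2\eta=o_P(1).
\]
So $B_\star(\hth)$ and $B_b(\hth)$ both tend to $B_P(\theta_0)$, which is invertible by condition 1. Identity (\ref{eq:newton}) becomes
\begin{equation}\label{eq:boot}
(J+o_P(1))\,\sqrt n\,(\thR-\hth)=-(I+o_P(1))\sqrt n\,g_\star(\hth)\rightsquigarrow-\xi .
\end{equation}

\subsection{Comparison}
It remains to invert $J$ in (\ref{eq:sample}) and (\ref{eq:boot}). Because $e$ is symmetric and independent of $x$, every integrable term that is odd in $e$ has mean zero. In particular $\E[\psi_0(e)x]=0$, so the variation of $w_Q$ in (\ref{eq:g}) contributes to neither $J$ nor $\xi$. The first block of $\xi$ thus has covariance $\E[\psi(e)^2]\Gamma$. Since $\nabla r=-(x^T,r)/\sigma$, and $e\psi'(e)$ and $\psi_0(e)$ are odd,
\[
J=-\sigma_0^{-1}\diag\big(\kappa\Gamma,\ \E[e\psi_0(e)]\big).
\]

If $\kappa\ne0$, then (\ref{eq:sample}) and (\ref{eq:boot}) give the common limit $-J^{-1}\xi$, whose first block is $\cN(0,V)$. The last assertion in (\ref{eq:main}) is the case $b=n$ of the second.

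Finally, suppose that $\kappa=0$ and that $\sqrt b(\hb-\beta_0)$ is tight. The last row of (\ref{eq:sample}) makes $\sqrt b(\hs-\sigma_0)$ tight. The other rows then force the first block of $\xi$ to vanish. So $\psi(e)=0$ almost surely, contrary to condition 1. \hfill$\blacksquare$

\section{Proof of Proposition 1}
(i) Taylor's formula between $u$ and $2u$ gives $|u\psi_j(u)|\le1+\frac12\sup_t t^2|\rho_j''(t)|$. Hence $\psi_j$, $u\psi_j$, $\psi_j/u$, $\psi_j'$, $u\psi_j'$ and $u^2\psi_j'$ are all bounded. As $\nabla r=-(x^T,r)/\sigma$, a constant multiple of $1+|x|^2$ serves as $F$.

(ii) For $t>0$, the density of $e$ exceeds $t$ on an interval with endpoints $\pm c_t$, where $c_t=0$ if the set is empty. Condition 3 and independence make $\psi_j'(e)$ integrable, so Fubini's theorem gives
\begin{equation}\label{eq:kappa}
\kappa_j:=\E[\psi_j'(e)]=2\int_0^\infty\psi_j(c_t)\,dt>0 .
\end{equation}
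Indeed, $\psi_j\ge0$ on $[0,\infty)$, and $\psi_j>0$ on some interval where the density is strictly decreasing. Thus $\kappa=\bar w\kappa_0+\kappa_1>0$. \hfill$\blacksquare$

\section{Proof of Proposition 2}
In the example, one enormous residual dominates the correction matrix.

\subsection{Construction}
Take $x\equiv1$, $\hat{\cS}=\cS$ and $\delta=1/2$, and measure $\beta$ from $\beta_0$, so that $r=(v-\beta)/\sigma$. Let $v$ be symmetric with $\mathbb{P}(|v|>t)=1/(1+\log(1+t))$. Its density is strictly decreasing in $|v|$. Put
\[
\rho_0(u)=1-\frac1{\sqrt{1+u^2}},\qquad
\rho_1(u)=\rho_0(u)+\chi(|u|-M)\frac{\cos(u^2)}{4|u|^3},
\]
where $\chi:\R\to[0,1]$ is smooth, equals $0$ on $(-\infty,0]$ and equals $1$ on $[1,\infty)$. For $u\ge M$ we have $\psi_1(u)=u^{-2}\big(1-\frac12\chi(u-M)\sin(u^2)+O(1/u)\big)$, and $\rho_0$ is a concave function of $u^2$. So, for a large fixed $M$, $\rho_1$ is a bounded $\rho$-function with $2\rho_1\ge u\psi_1$. The functions $\psi_j$, $u\psi_j$, $\psi_j/u$, $\psi_j'$, $u\psi_j'$ and $u^2\psi_0'$ are bounded, whereas
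\begin{equation}\label{eq:osc}
u^2\psi_1'(u)=-|u|\cos(u^2)+O(1).
\end{equation}
Conditions 1 and 2 hold by positivity. The other conditions of \cite{MK} ask that $\psi_0(e)x$, $\psi'(e)xx^T$ and $e\psi'(e)x$ be integrable, and that $\psi_j/u$ and $(\psi_j-u\psi_j')/u^2$ be continuous. They hold by boundedness, smoothness and evenness.

To check consistency, put $L_j(\beta,\sigma)=P[\rho_j(r)]$. Each $\rho_j$ is a mixture of the indicators $\mathbf 1\{|u|>t\}$. Hence $P_b[\rho_j(r)]\to L_j$ uniformly in $(\beta,\sigma)$ by the Glivenko--Cantelli theorem. Also, $L_j$ is continuous, strictly increasing in $|\beta|$ and strictly decreasing in $\sigma$. Define $\sigma_0$ by $L_0(0,\sigma_0)=\delta$. Then $\inf_\beta\sigma(\beta)\ge\sigma_0-o_P(1)$ and $T(0)\to\sigma_0^2L_1(0,\sigma_0)$. Since $\sigma^2\rho_1(u/\sigma)$ is nondecreasing in $\sigma$,
\[
\inf_{|\beta|\ge\epsilon}T(\beta)\ge\sigma_0^2L_1(\epsilon,\sigma_0)-o_P(1).
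\]
Therefore $\hb\to0$, and then $\hs\to\sigma_0$, in probability.

Suppose now that the conclusion of \cite[Theorem~2]{MK} holds. Then $\sqrt b\,\hb$ and $\sqrt n(\bR-\hb)$ are both $O_P(1)$. The estimates below hold with probability tending to one.

\subsection{Two Lower Bounds}
Let $\zeta=P_b[\psi_0(r)]$ at $\hth$, so that $\zeta=o_P(1)$. The scale equation and the mean value theorem give $\hs-\sigma_0=O_P(b^{-1/2})$. Expanding again, we have at $\hth$
\[
\sqrt b\,P_b[\psi_j(r)]=\sqrt b\,P_b[\psi_j(e)]-\kappa_j\sqrt b\,\hb/\sigma_0+o_P(1),\qquad j=0,1,
\]
with $\kappa_j>0$ as in (\ref{eq:kappa}). Eliminating $\hb$ and using $P_b[\psi_1(r)]=-w_b\zeta$ gives
\[
(\kappa_1+\kappa_0w_b)\sqrt b\,\zeta=\sqrt b\,P_b[\kappa_1\psi_0(e)-\kappa_0\psi_1(e)]+o_P(1).
\]
The right side has a nondegenerate normal limit, because $\psi_0$ and $\psi_1$ are not proportional. Hence $b|\zeta|\to\infty$ in probability.

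Let $K$ and $K'$ be the largest and second largest of the numbers $1+|v_l|$ in the subset. Then $\log(K/K')=1/U_{(1)}-1/U_{(2)}$, where $U_{(1)}<U_{(2)}$ are the two smallest of $b$ independent uniform variables on $(0,1)$. Divided by $b$, this has an almost surely positive limit in law. So $K/K'$ grows faster than every power of $b$, in probability.

\subsection{The Largest Residual}
Let $u(\beta)=|v_l-\beta|/\sigma(\beta)$ for the observation attaining $K$, and put $\phi=u^2$. We claim that $\sin\phi(\hb)=o_P(1)$.

On a fixed neighborhood of $0$, both $\sigma(\beta)$ and $P_b[r\psi_0(r)]$ are bounded away from $0$ and $\infty$. Since $\sigma'=-P_b[\psi_0(r)]/P_b[r\psi_0(r)]$, the derivatives $\sigma'$ and $\sigma''$ are bounded there. The first two derivatives of each standardized residual are therefore $O(1+|v_l|)$. Separating the oscillating term of the largest one, we get
\[
T=T_0+A\cos\phi,\qquad A=\frac{\sigma^2}{4bu^3}\asymp\frac1{bK^3},\qquad
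T_0''=O(K'),\qquad A'=O(A),\qquad \phi''=O(K^2).
\]
Moreover, $\lambda=\phi'(\hb)=2u^2(-\sigma'/\sigma+O(1/K))$ satisfies $|\lambda|\ge K^2/b$, because $b|\zeta|\to\infty$. Thus $K'/\lambda^2=o_P(A)$ and $K^2/\lambda^2=o_P(1)$. As $\hb$ minimizes $T$, for $s=\pm2\pi$ we have
\[
0\le T(\hb+s/\lambda)-T(\hb)-T'(\hb)s/\lambda=A(\hb)\big(s\sin\phi(\hb)+o_P(1)\big).
\]
This proves the claim. By (\ref{eq:osc}), $|P_b[r^2\psi_1'(r)]|\ge cK/b$ at $\hth$, for a constant $c>0$.

\subsection{Contradiction}
Write $\hat J=\nabla g_b(\hth)$. Differentiating (\ref{eq:g}) shows that $\hat J_{11}$ and $\hat J_{22}$ are $O_P(1)$, that $\hat J_{21}=-\zeta/\hs=o_P(1)$, and that
\[
\hat J_{12}=\frac{\zeta\,P_b[r^2\psi_1'(r)]}{\hs P_b[r\psi_0(r)]}+O_P(1).
\]
The bounds above give $|\hat J_{12}|\to\infty$ in probability. Here $h_\theta$ and $a_\theta$ are bounded, and the analysis of the right side of (\ref{eq:newton}) in Appendix A did not involve $\nabla h_\theta$. So $\hat J\Delta\rightsquigarrow-\xi$, where $\Delta=\sqrt n(\thR-\hth)$. By assumption $\Delta_1=O_P(1)$, so the first row gives $\Delta_2=o_P(1)$. The second row then gives $\xi_2=0$. But $\xi_2$ has the same variance as $\rho_0(e)$, which is positive. \hfill$\blacksquare$

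\end{document}
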